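# Near-Optimal Regret for Learning and Scheduling Users with Fatigue in Demand Response with Headroom

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residential users tire of repeated demand response (DR) requests, so today's selection changes tomorrow's responses. This paper studies an aggregator that must learn the behavior of $n$ heterogeneous users while keeping their total load reduction close, in squared error, to a time-varying target. Fatigue follows a known finite-memory rule driven by past calls. Responses are independent and bounded, with an unknown law for every user and fatigue state. We assume that the targets are of order $n$, can be met with constant relative headroom, and are announced $W$ events ahead, where $W$ exceeds a model-dependent constant. The benchmark is the best dynamic schedule that knows all laws and all targets.

We give a polynomial-time algorithm whose regret over $T$ events is $\tilde O(n\sqrt T+nT/W+T)$ after a warm-up of logarithmic length, which costs $\tilde O(n^2)$. Already for two fatigue states, with known time-varying load sizes, each term is necessary. The terms $n^2$, $n\sqrt T$ and $nT/W$ are information-theoretic, and the term $T$ is unavoidable in polynomial time unless NP = RP.

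## 1 Introduction

In residential DR, an aggregator asks some of its customers to reduce their consumption, and each of them may or may not comply. The power system needs the total reduction to be near a prescribed value, since both a shortfall and an excess create an imbalance. Li, Hu and Li (2020) cast this task as a combinatorial multi-armed bandit with a squared-deviation loss. Their algorithm, CUCB-Avg, ranks users by upper confidence bounds and decides how many to call from sample averages.

Their guarantees require response probabilities that do not depend on earlier calls. A learning algorithm, however, tends to call its best users repeatedly, and this causes fatigue. Li et al. propose a fatigue model, test a heuristic for it numerically, and leave the theory open.

With fatigue, the offline problem becomes a control problem whose state space is exponential in $n$. The objective is also sensitive. The optimal loss per event is typically of order $n$, so an error of order $\sqrt n$ in the mean reduction already loses a constant factor. Sampling from a fluid relaxation, overestimating the selected users, and switching between plans can each cause an error this large. The question is whether an efficient learner can nevertheless approach the dynamic optimum.

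### 1.1 Our Contributions

We answer this question for independent users with call-driven, finite-memory fatigue, under a headroom assumption (Assumption 1).

First, we propose a polynomial-time algorithm, UCB-Standby. If the forecast window $W$ exceeds a constant, its regret after $\tilde O(1)$ warm-up events is
$$\tilde O\big(n\sqrt T+nT/W+T\big)$$
(Theorem 1). The bound involves no gap parameters, and it allows general response laws and time-varying load sizes. It extends to the fatigue model of Li et al. with unknown fatigue ratios bounded away from one, given a polylogarithmic forecast window (Corollary 1).

Second, we show that every term is needed for two-state fatigue with time-varying sizes (Theorems 2 and 3; the term $T$ is conditional on NP ≠ RP). In particular, when $T\le n^2$ and $W\ge\sqrt T$, the post-warm-up rate is $\tilde O(n\sqrt T)$, which cannot be improved beyond logarithms even without fatigue. A window of order $\sqrt T$ is necessary for this rate, up to logarithms.

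The main device is a *standby* instruction. The user may or may not be called, and then rests until this choice has left its memory. Standby users let the aggregator correct the present load without changing any later plan. The correction can therefore rely on held-out samples, and these remain independent of the plans however often they are reused.

### 1.2 Related Work

*Learning-based demand response.* Without fatigue, and without our headroom and forecast assumptions, Li et al. (2020) prove regret $O(n^2\sqrt{T\log T})$ plus a gap-dependent term for time-varying targets. Other formulations treat contexts (Chen, Nie and Li, 2021), consumer fatigue (Kalathil and Rajagopal, 2015) and restless users (Chen and Hou, 2024). Harada et al. (2026) study non-monotone objectives under semi-bandit feedback. We know of no earlier regret bound for the squared-deviation objective with fatigue.

*Bandits with recovering arms.* Recharging bandits (Kleinberg and Immorlica, 2018) and last-switch-dependent bandits (Laforgue et al., 2022) maximize an additive reward. With $k$ plays per round, Papadigenopoulos et al. (2022) and Foussoul et al. (2023) compete with a $1-O(1/\sqrt k)$ fraction of the optimum. For weakly coupled Markov decision processes, Zhang, Hong and Wang (2025) obtain a per-arm planning gap $O(1/\sqrt n)$ under full heterogeneity, and Hong et al. (2026) study when $O(1/n)$ is attainable. These works concern stationary problems with additive rewards, and do not bound the squared tracking error.

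*Constrained exploration and sample splitting.* We borrow the combination of pessimistic constraints and an inflated optimistic objective from Pacchiano et al. (2021) and Liu et al. (2021). Separate samples for selection and evaluation appear in van Hasselt (2010), and a separate forced-sample estimator in Goldenshluger and Zeevi (2013). Sizing the selection by averages is the idea of CUCB-Avg.

*Rounding.* General estimates for aggregative problems (Bonnans et al., 2023) give a relaxation gap of order $\min(n,T)$ per event here. Our rounding step iterates the vertex argument behind the Shapley–Folkman lemma (Starr, 1969), in the spirit of Beck and Fiala (1981), Karmarkar and Karp (1982), and Alon and Graur (2021).

**Notations.** We write $[n]=\{1,\dots,n\}$, and $I\{\cdot\}$ is an indicator. The notation $\tilde O$ hides factors polynomial in $\log(2nT)$ and in the model parameters $m,\tau,1/\gamma$ defined next.

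## 2 Problem Formulation

At event $t\in[T]$ the aggregator chooses $x_{t,i}\in\{0,1\}$ for each user $i\in[n]$, where $1$ is a call and $0$ is a rest. We set $x_{t,i}=0$ for $t\le0$. The array $x$ is a *schedule*.

The fatigue state of user $i$ is
$$s_{t,i}=\phi(x_{t-\tau,i},\dots,x_{t-1,i}),$$
where $\tau\ge1$ and $\phi$ is a known map onto a set of $m$ states. We assume that the state obeys a known recursion $s_{t+1,i}=\psi(s_{t,i},x_{t,i})$. The *rested* state is $s^\circ=\phi(0,\dots,0)$.

When user $i$ is called in state $s$, it produces a fresh independent response $X_{t,i}\in[0,1]$, which the aggregator observes. The law of this response is unknown, with mean $\mu_{i,s}$ and variance $\sigma^2_{i,s}$. The load reduction is $c_{t,i}X_{t,i}$, where $c_{t,i}\in(0,1]$ is the size of the user's reducible load. Given the target $D_t$, the loss is
$$L_t=\Big(\sum_i x_{t,i}c_{t,i}X_{t,i}-D_t\Big)^2 .$$
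Targets and sizes are fixed in advance. At event $t$, the aggregator knows them up to event $t+W-1$.

The expected loss of a schedule is $\ell_t(x)=b_t(x)^2+v_t(x)$, where
$$b_t(x)=\sum_i x_{t,i}c_{t,i}\mu_{i,s_{t,i}}-D_t,\qquad v_t(x)=\sum_i x_{t,i}c_{t,i}^2\sigma^2_{i,s_{t,i}}$$
are its bias and variance. The regret after event $t_0$ is
$$\mathrm{Regret}(t_0,T)=\mathbb E\sum_{t=t_0+1}^TL_t-\min_x\sum_{t=t_0+1}^T\ell_t(x).$$
Every adaptive policy satisfies $\mathbb EL_t=\mathbb E\ell_t(x)$ for its realized schedule $x$. Hence no policy beats this benchmark, even if it knows all the laws and targets.

**Assumption 1 (Headroom).** For a known $\gamma\in(0,1]$:

(A1) $\gamma n\le D_t\le n$ and $\sum_i c_{t,i}\mu_{i,s^\circ}\ge\gamma n$ for every $t$.

(A2) Some probability distribution over schedules has expected total reduction $(1+\gamma)D_t$ at every $t$.

The distribution in (A2) is not known to the aggregator. By (A1), $L_t\le n^2$.

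**Example 1.** In the model of Li et al. (2020, Section 6.3), $c_{t,i}=1$ and responses are Bernoulli with mean $p_if_i^{\chi}$. Here $\chi$ counts the consecutive calls just before the current event. Truncating $\chi$ at $\tau$ gives our model with $m=\tau+1$.

In this example, cancelling a call never lowers a later mean, so it suffices to have "at least $(1+\gamma)D_t$" in (A2). Indeed, for $t=1,2,\dots$ in turn, cancel all calls of event $t$ with the probability that gives equality. Calling each user on the odd or the even events, at random, shows that Assumption 1 holds whenever $\gamma n\le D_t\le\sum_ip_i/(2+2\gamma)$.

## 3 Algorithm Design

### 3.1 Offline Tools: Standby Patterns and Rounding

We describe a user's instructions by a word $a=(a_t)$ over $\{0,1,*\}$, with $a_t=0$ for $t\le0$. The symbol $1$ is a *firm call*. The symbol $*$ is a *standby*, to be resolved into a call or a rest at the event itself. A word is a *pattern* if the $\tau$ symbols after every $*$ are $0$.

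The *nominal state* at $t$ is $\phi(a_{t-\tau},\dots,a_{t-1})$, with $*$ read as $0$. If a pattern has $a_t\ne0$, the preceding $\tau$ symbols contain no $*$. The true state at $t$ then equals the nominal state, however the standbys were resolved.

The *repair* of a word replaces by $0$ every symbol that has a $*$ among its $\tau$ predecessors in the original word. The result is a pattern, and it can be computed online.

**Lemma 1 (Splicing).** If a word agrees with a pattern $a$ on $[t-2\tau,t]$, its repair agrees with $a$ on $[t-\tau,t]$.

*Proof.* A position $u\in[t-\tau,t]$ is overwritten only if there is a $*$ in $[u-\tau,u-1]$. Then $a$ has the same $*$, so $a_u=0$. ∎

A *plan* gives each user a distribution over patterns. Patterns are paths in a layered graph whose nodes record the event, the nominal state and the number of compulsory rests remaining. A plan can therefore be represented by $n$ unit flows, each of which decomposes into polynomially many paths.

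Call a function of a pattern *local at $t$* if it depends only on $a_{t-\tau},\dots,a_t$. Put
$$\Delta=120\,\tau\lceil\log_2(2n)\rceil .$$

**Lemma 2 (Rounding).** For each $t$ and $i$, let $z_{t,i}(\cdot)\in[-1,1]^3$ be local at $t$. Given a plan, one can find in polynomial time a pattern $a^i$ for each user such that, for every $t$,
$$\Big\|\sum_i z_{t,i}(a^i)-\sum_i\mathbb E\,z_{t,i}\Big\|_\infty\le\Delta ,$$
where the expectation is under the plan.

The proof is in Appendix A.

### 3.2 Notations for the Online Algorithm

We use the following parameters, whose constants are not optimized:
$$g=\frac{\gamma^3}{4(\tau+1)},\quad K=\Big\lceil\frac{768\tau}{g^2}\Big\rceil,\quad \beta=2K+3,\quad \Lambda=\lceil2\log(2mnT)\rceil,$$
$$h=\tau+m(\tau+1),\quad q=\lceil16/g\rceil,\quad H=qh+2\tau,\quad T_0=\beta^2\Lambda h+H,$$
$$B=\max\big\{H,\ \min(\lfloor W/2\rfloor,\lceil\sqrt T\rceil)\big\}.$$

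A *tour* is a binary word of length $h$. It starts with $\tau$ zeros. Then, for each state $s$, it has $\tau$ symbols that lead to $s$, followed by a *test call*. Repair never changes a tour, and a tour gives one test response in every state.

After $\beta^2\Lambda$ initial tours, the events are split into blocks of length $B$. The first $H$ events of block $k$ form the *handover* $\mathcal H_k$, which consists of $q$ slots of length $h$ followed by $2\tau$ further events. The rest of the block is its *regular part* $\mathcal R_k$. The $k$th planning window is $\mathcal G_k=\mathcal H_k\cup\mathcal R_k\cup\mathcal H_{k+1}$. All these sets are truncated at $T$. Note that $\mathcal H_1$ ends at event $T_0$.

The algorithm keeps two disjoint sets of samples and discards all other responses.

- *Training samples* are the test responses of the initial tours and the responses to firm calls in regular parts.
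- *Calibration samples* are the test responses of the tours made during handovers.

Suppose the pair $(i,s)$ has $N\ge\beta^2\Lambda$ training samples at the start of a block. Let $\bar\mu_{i,s}$ and $\bar\sigma^2_{i,s}$ be the mean and variance of their empirical distribution. Define
$$r_{i,s}=1/\lfloor\sqrt{N/\Lambda}\rfloor,\qquad \mu^+_{i,s}=\min(\bar\mu_{i,s}+r_{i,s},1),\qquad \mu^-_{i,s}=\max(\bar\mu_{i,s}-r_{i,s},0).$$
Then $\sqrt{\Lambda/N}\le r_{i,s}\le2\sqrt{\Lambda/N}$ and $\beta r_{i,s}\le1$.

For patterns $(a^i)$, with $s$ denoting the nominal state of user $i$ at $t$, define the *firm* and *available* loads
$$F_t=\sum_ic_{t,i}\mu_{i,s}I\{a^i_t=1\},\qquad A_t=\sum_ic_{t,i}\mu_{i,s}I\{a^i_t\ne0\}.$$
Let $F_t^+$ be $F_t$ computed with $\mu^+$, and let $A_t^-$ be $A_t$ computed with $\mu^-$. The *score* is
$$Z_t=\sum_i\Big[(c_{t,i}^2\bar\sigma^2_{i,s}-\beta r_{i,s})I\{a^i_t=1\}+I\{a^i_t=*\}\Big].$$
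Every summand is local at $t$. The load summands lie in $[0,1]$, and the score summands lie in $[-1,1]$. For a plan, the same symbols denote expectations.

### 3.3 The Proposed Online Algorithm: UCB-Standby

The plan for block $k$ solves the linear program
$$\min_{\text{plans}}\ \sum_{t\in\mathcal G_k}Z_t\quad\text{s.t.}\quad F_t^+\le D_t-\delta_t,\quad A_t^-\ge D_t+\delta_t\quad(t\in\mathcal G_k),\tag{1}$$
where $\delta_t=gn/4$ in handovers and $\delta_t=\Delta$ in regular parts.

> **Algorithm 1: UCB-Standby**
>
> **Initialization:** Every user makes $\beta^2\Lambda$ tours. Its current pattern is then the zero pattern.
>
> **For each block** $k=1,2,\dots$:
>
> 1. Solve (1) with the current training samples. Round the solution by Lemma 2, applied to the summands of $(F_t^+,A_t^-,Z_t)$ on $\mathcal G_k$ and to zero elsewhere. If (1) is infeasible, use zero patterns.
> 2. Give each user an independent uniform slot of $\mathcal H_k$. Its word follows its old pattern before the slot, a tour during the slot, and its new pattern afterwards. Its instructions are the repair of this word.
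> 3. At each event $t$ of the block, make all firm calls. If $t>T_0$, also call a prefix, possibly empty, of the standby users in index order. Choose the prefix that brings the estimated total reduction closest to $D_t$. This estimate uses only the averages of the calibration samples from completed handovers.

The constraints of (1) keep the target between the firm and the available load. A plan that uses poorly known users must therefore hold more users on standby, and the bonus $\beta r_{i,s}$ pays for them. Step 3 then places the load within this range. Its averages are unbiased for the users in the plan, so their errors largely cancel in the sum.

## 4 Regret Analysis

### 4.1 The Main Result

**Theorem 1.** Suppose Assumption 1 holds and $W\ge2H$. For rational data, UCB-Standby runs in time polynomial in $n,T,m,\tau,1/\gamma$ and the bit length of the data. For an absolute constant $C$,
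$$\mathrm{Regret}(T_0,T)\le C\Big[Kn\sqrt{m\Lambda T}+(m+\Lambda)nB+KHn\lceil T/B\rceil+K(K+\Delta^2)T\Big].\tag{2}$$
Consequently, since $T_0=\tilde O(1)$,
$$\mathrm{Regret}(T_0,T)=\tilde O\Big(n\sqrt T+\frac{nT}W+T\Big),\qquad \mathrm{Regret}(0,T)=\tilde O\Big(n^2+n\sqrt T+\frac{nT}W+T\Big).$$

**Dependence on $T$ and $n$.** The quadratic cost in $n$ is confined to the warm-up. This matters when there are more users than events, because $n^2$ then exceeds the typical optimal total loss. For example, take unit sizes and Bernoulli means at most $1-\gamma$. Every schedule has $\ell_t\ge b_t^2+\gamma(D_t+b_t)\ge\gamma^2(n-1/4)$. For $T\ge2T_0$, the loss after the warm-up is thus within a factor $1+\tilde O(T^{-1/2}+W^{-1}+n^{-1})$ of the dynamic optimum.

**The linear term.** For fixed $n$, the bound is not sublinear in $T$. Theorem 3 shows that this reflects the computational difficulty of the offline problem.

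**The model of Li et al.** Geometric fatigue has unbounded memory, but it can be truncated.

**Corollary 1.** Consider Example 1 without truncation, with unknown $p_i$ and unknown $f_i\le f$, where $f<1$ is known. Suppose $D_t\ge\gamma n$, and some distribution over schedules has expected reduction at least $(1+\gamma)D_t$, for all $t$. Run UCB-Standby with $\tau=\lceil\log(2n^3T^2)/(1-f)\rceil$ and $m=\tau+1$, and suppose $W\ge2H$. Then the bounds of Theorem 1 hold, with hidden factors polynomial in $1/\gamma$, $1/(1-f)$ and $\log(2nT)$.

*Proof.* Truncation only raises means, and $n\ge\sum_ip_i\ge D_t$. By Example 1, the truncated model satisfies Assumption 1. Under any policy, the two models can be coupled so that all responses agree except with probability $nTf^\tau$. Expected total losses then differ by at most $n^3T^2f^\tau\le1/2$, both for the algorithm and for the benchmark. ∎

### 4.2 Proof of Theorem 1

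**Proof outline.** Lemma 3 shows that (1) is feasible and compares its value with the loss of an arbitrary schedule. Lemma 4 shows that the target stays essentially between the firm and available loads, including during handovers. Lemma 5 bounds the bias left by Step 3, and Lemma 6 bounds the variance.

**Proof details.** The algorithm looks at no more than $B+H\le W$ upcoming events. Its running time follows from the flow representation and Lemma 2. We may assume $T>T_0$. If $\Delta>gn/8$, the total loss is at most $n^2T\le64\Delta^2T/g^2\le K\Delta^2T$, and (2) holds. We therefore assume $\Delta\le gn/8$.

We generate the responses in advance. Each pair $(i,s)$ receives three independent i.i.d. sequences, which supply its training, calibration and discarded responses. Whether a call is for training, calibration or neither is decided before its response is seen, so this does not change the law of the process.

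Let $E_k$ be the event that the estimates used in blocks $1,\dots,k$ all satisfy
$$|\bar\mu_{i,s}-\mu_{i,s}|\le r_{i,s},\qquad|\bar\sigma^2_{i,s}-\sigma^2_{i,s}|\le3r_{i,s}.$$
Both inequalities hold if the first two empirical moments are within $r_{i,s}$ of their expectations. Hoeffding's inequality and a union bound over pairs and sample sizes give
$$\mathbb P(E_k^c)\le4mnTe^{-2\Lambda}\le1/(n^2T).\tag{3}$$

**Lemma 3 (Comparison with any schedule).** On $E_k$, the program (1) is feasible. For every schedule $x^*$, its value is at most
$$\sum_{t\in\mathcal G_k}\big[v_t(x^*)+K|b_t(x^*)|+K\delta_t\big].$$

*Proof.* **Step 1: a plan with slack.** Put $\epsilon=\gamma^2/(4(\tau+1))$, so that $g=\gamma\epsilon$. With probability $(1-\epsilon)/(1+\gamma)$, a user follows its marginal of the distribution in (A2). Otherwise, which has probability at least $\gamma/2$, it stands by at every $(\tau+1)$th event, with a uniform phase, and rests in between. By (A1), this plan has
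$$F_t=(1-\epsilon)D_t\le D_t-gn,\qquad A_t\ge(1-\epsilon)D_t+2\epsilon n\ge D_t+gn .$$
On $E_k$ we have $|\mu^\pm_{i,s}-\mu_{i,s}|\le2/\beta\le g/4$. Also $\delta_t\le gn/4$. So this plan satisfies each constraint of (1) with slack at least $gn/2$. We call it the *safe plan*.

**Step 2: the violations of $x^*$.** Let $U_t^*$ be the sum of the radii $r_{i,s}$ over the calls of $x^*$ at $t$. Viewed as a plan without standbys, $x^*$ violates each constraint at $t$ by at most
$$e_t=|b_t(x^*)|+2U_t^*+\delta_t>0 .$$
Its score is at most $v_t(x^*)-(\beta-3)U_t^*=v_t(x^*)-2KU_t^*$.

**Step 3: local mixing.** Let $\lambda=g/(16\tau)$. For every integer $t$ define
$$\eta_t=\min\Big\{1,\ \frac4{gn}\max_{u\in\mathcal G_k}e_u\exp(-\lambda|t-u|)\Big\}.$$
Each user independently draws a safe pattern and a uniform $\xi\in[0,1]$. At event $t$ it takes the symbol of the safe pattern if $\xi\le\eta_t$, and the symbol of $x^*$ otherwise. Repairing this word defines a plan.

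The function $\log\eta_t$ is $\lambda$-Lipschitz. The probability that the source of the symbols changes within $[t-2\tau,t]$ equals $\max\eta-\min\eta$ over that interval. This is at most
$$(\exp(2\tau\lambda)-1)\eta_t\le g\eta_t/4 .$$
If the source does not change, Lemma 1 shows that the user's summands at $t$ are those of its current source. Hence the new plan violates each constraint at $t$ by at most
$$(1-\eta_t)e_t-\eta_tgn/2+\eta_tgn/4 .$$
This is nonpositive, because either $\eta_t=1$ or $\eta_tgn/4\ge e_t$. The plan is therefore feasible.

A user's score summand at $t$ differs from that under $x^*$ only if it uses the safe source somewhere in $[t-2\tau,t]$. This has probability at most $2\eta_t$, and the difference is at most $2$. Since $\sum_{j\in\mathbb Z}\exp(-\lambda|j|)\le3/\lambda$, the total score increases by at most
$$4n\sum_{t\in\mathcal G_k}\eta_t\le\frac{48}{g\lambda}\sum_{u\in\mathcal G_k}e_u\le K\sum_{u\in\mathcal G_k}e_u .$$
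Adding this to the score in Step 2 cancels the terms $2KU_t^*$. ∎

From now on, $F_t$ and $A_t$ refer to the instructions actually issued, and $b_t,v_t$ refer to the realized schedule. Let $d_t$ be the distance from $D_t$ to the interval $[F_t,A_t]$.

**Lemma 4 (The target is bracketed).** On $E_k$, $d_t=0$ for $t\in\mathcal R_k$. For $k\ge2$ and $t\in\mathcal H_k$, $\mathbb E[d_t^2I\{E_k\}]\le n/2$.

*Proof.* On $E_k$, the true firm load of a rounded plan is at most its $F_t^+$, and its true available load is at least its $A_t^-$. By Lemma 2, each rounded plan up to the $k$th has firm load at most $D_t-\delta_t+\Delta$ and available load at least $D_t+\delta_t-\Delta$ throughout its window.

For $t\in\mathcal R_k$, every user's word agrees with its new pattern on $[t-2\tau,t]$. Lemma 1 and $\delta_t=\Delta$ give $d_t=0$.

For $t\in\mathcal H_k$, condition on the history just before the slots of block $k$ are drawn, and suppose $E_k$ holds. Both the old and the new rounded plan have firm load at most $D_t-gn/8$ and available load at least $D_t+gn/8$.

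Assign a user to the old plan if its slot starts after $t$, and to the new plan otherwise. The assignment probabilities are the same for all users. The expected assigned loads therefore obey the same two bounds.

By Lemma 1, a user's actual summands equal its assigned summands unless its slot meets $[t-2\tau,t]$. Since $h\ge2\tau+1$, this has probability at most $2/q\le g/8$. Thus the conditional means satisfy $\mathbb EF_t\le D_t\le\mathbb EA_t$, and
$$d_t^2\le(F_t-\mathbb EF_t)^2+(A_t-\mathbb EA_t)^2 .$$
Each of $F_t$ and $A_t$ is conditionally a sum of $n$ independent variables in $[0,1]$, so each has variance at most $n/4$. ∎

**Lemma 5 (Bias).** For every $t>T_0$ in block $k$,
$$\mathbb E[b_t^2I\{E_k\}]\le3\,\mathbb E[d_t^2I\{E_k\}]+1+24n/k .$$

*Proof.* We first show that the whole array of instructions in $\{0,1,*\}$ is a function of the training sequences and the slots. Training samples come only from firm calls. At a firm call the true state is the nominal state. Thus the instructions issued so far determine which training entries have been read, regardless of how standbys were resolved. These entries and the slots determine the next instructions, and the claim follows by induction.

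Condition on the training sequences and the slots. The firm users, the standby users and their states at $t$ are now fixed. Their calibration averages $\hat\mu_{i,s}$ remain independent and unbiased. Each uses a deterministic number of samples, which is $k$ in $\mathcal R_k$ and $k-1$ in $\mathcal H_k$. For $t>T_0$ this number is at least $k/2$.

Let $y_j$ be the true mean reduction of the firm users together with the first $j$ standby users, and let $\hat y_j$ be its estimate. Then $\hat y_j-y_j$ is a martingale in $j$. Put $\zeta=\max_j|\hat y_j-y_j|$. Doob's $L^2$ inequality gives
$$\mathbb E\zeta^2\le4n\cdot\frac{1/4}{k/2}=\frac{2n}k .$$
The numbers $y_j$ rise from $F_t$ to $A_t$ in steps of at most one, so one of them is within $d_t+1/2$ of $D_t$. The chosen prefix therefore satisfies $|b_t|\le d_t+1/2+2\zeta$. Hence $b_t^2\le3d_t^2+3/4+12\zeta^2$. ∎

**Lemma 6 (Variance).** For every schedule $x^*$,
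$$\sum_kI\{E_k\}\sum_{t\in\mathcal R_k}v_t\le\sum_{t>T_0}\ell_t(x^*)+(K^2+2K\Delta)T+6KHn\lceil T/B\rceil+2mnB+8\beta n\sqrt{m\Lambda T}.$$

*Proof.* Let $\bar Z_t$ be the score of the solution of (1) in block $k$. For $t\in\mathcal R_k$, let $U_t$ be the sum of the radii over the firm calls at $t$. On $E_k$, a firm call has variance at most its score summand plus $(\beta+3)r_{i,s}$. A standby has variance at most its score summand. By Lemmas 1 and 2,
$$v_t\le\bar Z_t+\Delta+2\beta U_t .\tag{4}$$

We apply Lemma 3. At each of the at most $2H$ handover events in $\mathcal G_k$, we have $\bar Z_t\ge-n$ and $v_t(x^*)+K|b_t(x^*)|+K\delta_t\le2Kn$. At regular events we use $K|b|\le b^2+K^2/4$. This gives
$$\sum_{t\in\mathcal R_k}\bar Z_t\le\sum_{t\in\mathcal R_k}\big[\ell_t(x^*)+K^2/4+K\Delta\big]+6KHn .\tag{5}$$

It remains to sum the radii. Suppose $(i,s)$ receives $N_{i,s}$ firm calls in regular parts, and consider the $j$th of them. If $j\le B$, we use $\beta r_{i,s}\le1$. If $j>B$, at least $j-B$ training samples were available at the start of the block, so $r_{i,s}\le2\sqrt{\Lambda/(j-B)}$. The pair thus contributes at most $B+4\beta\sqrt{\Lambda N_{i,s}}$ to $\beta\sum_tU_t$. Since $\sum_sN_{i,s}\le T$,
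$$\beta\sum_tU_t\le mnB+4\beta n\sqrt{m\Lambda T}.$$
Combining this with (4), (5) and $\ell_t(x^*)\ge0$ proves the lemma. ∎

We now add up the expected loss after $T_0$.

1. By (3), the events $E_k^c$ contribute at most $1$.
2. By Lemmas 4 and 5, the remaining squared biases contribute at most $\frac32nH\lceil T/B\rceil+T+24nB(1+\log T)$.
3. The variances in handovers contribute at most $\frac14nH\lceil T/B\rceil$.
4. The remaining variances are bounded by Lemma 6, with $x^*$ the benchmark schedule.

This proves (2). The two consequences follow from $B\le H+\lceil\sqrt T\rceil$, from $T/B\le3T/W+\sqrt T$, and from $\mathrm{Regret}(0,T)\le n^2T_0+\mathrm{Regret}(T_0,T)$. ∎

## 5 Lower Bounds

In this section $m=2$ and $\tau=1$: a user is *tired* if it was called at the previous event, and rested otherwise.

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Let $n$ be a multiple of $8$, let $T,W\ge1$, and let $0\le t_0\le T/2$. For every algorithm, the worst case over two-state instances satisfying Assumption 1 with $\gamma=1/8$ obeys
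$$\sup\mathrm{Regret}(t_0,T)\ge c\Big(n\sqrt T+\frac{nT}W\Big),\qquad \sup\mathrm{Regret}(0,T)\ge cn^2 .$$

**Theorem 3.** There are absolute constants $\gamma,\epsilon>0$ with the following property. Unless NP = RP, no randomized algorithm with running time polynomial in $n$ and $T$ guarantees, for some $t_0\le T/2$,
$$\mathrm{Regret}(t_0,T)\le\epsilon T+n^{O(1)}T^{1-\Omega(1)}$$
on all two-state instances satisfying Assumption 1. This holds even if $W=T$ and the response laws are known.

**Scope.** The terms $n^2$ and $n\sqrt T$ follow from standard two-point and Assouad arguments and need no fatigue. The constructions for $nT/W$ and $T$ use both fatigue and time-varying sizes. We do not claim these two lower bounds for the unit-size model of Example 1.

Both constructions use two kinds of users. A *reliable* user responds with $1$ when rested and with a Bernoulli$(1/2)$ variable when tired. A *noisy* user has size one and always responds with a Bernoulli$(1/2)$ variable. Theorem 3 is proved in Appendix B.

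### 5.1 Proof of Theorem 2

**The term $n^2$.** Take unit sizes and $D_t=n/4$. Either all responses equal $1$, or all equal $1/2$. Both instances satisfy Assumption 1 and have optimal loss zero. If $k$ users are called at the first event, the average of the two losses is
$$\tfrac12\big[(k-n/4)^2+(k/2-n/4)^2\big]\ge n^2/160 .$$

**The term $n\sqrt T$.** Let $\epsilon=1/(10\sqrt T)$ and take unit sizes. Split the users into pairs. In each pair, a uniformly chosen user is Bernoulli$(1/2+\epsilon)$ and the other is Bernoulli$(1/2-\epsilon)$, in both states. Let $S^*$ be the set of better users, and let $D_t=D=\frac n2(\frac12+\epsilon)+\frac14$. Assumption 1 holds, because $n/4\le D$ and $\frac98D\le n/2$.

A set $S$ with $y=\sum_{i\in S}\mu_i$ has expected loss
$$\big[(y-D)^2+y/2\big]+\sum_{i\in S}\mu_i(1/2-\mu_i).$$
The set $S^*$ minimizes both parts. The second part exceeds its minimum by at least $\epsilon|S\triangle S^*|/4$.

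Swapping the users of one pair changes the law of the observations by Kullback–Leibler divergence at most $2T\cdot4\epsilon^2/(1/4-\epsilon^2)\le0.34$. By Pinsker's inequality, the total variation distance is at most $1/2$. So at every event, each user lies in $S\triangle S^*$ with probability at least $1/4$. The average regret is at least $(T/2)\,n\epsilon/16=n\sqrt T/320$.

**The term $nT/W$.** Let $M=n/4$. There are two classes of $M$ reliable users each, and $2M$ noisy users. Let $w\in\{W,W+1\}$ be even. Starting at event $t_0+1$, place as many copies of the following episode as fit:

- two *easy* events with target $M/2$;
- $w$ events with target $M$, indexed $u=0,\dots,w-1$;
- one final event $u=w$ with target $M$.

All events outside episodes are easy. All sizes are one, with one exception. In each episode an independent fair coin selects a *favored* class, and the other class has size $1/2$ at the final event.

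The optimal loss is zero. Call the favored class at even $u$ and the other class at odd $u$. At each easy event call $M/2$ rested reliable users, taking them from the unfavored class at the event just before $u=0$. The noisy users can add any expected load in $[0,M]$, so Assumption 1 holds.

Now consider any algorithm and one episode. Let $S_u$ be the set of rested reliable users called at event $u$, and let $\ell_u=b_u^2+v_u$. For $u<w$, every other call has mean $1/2$ and variance $1/4$, and $b_u\in\frac12\mathbb Z$. Hence
$$\big||S_u|-M\big|\le|b_u|+2v_u\le2\ell_u .$$
Both $S_u$ and $S_{u+2}$ are disjoint from $S_{u+1}$. So for $u\le w-2$,
$$|S_{u+2}\setminus S_u|\le2M-|S_u|-|S_{u+1}|\le2(\ell_u+\ell_{u+1}).$$

Write $c(S)$ for the total size of $S$ at the final event. There, each call outside $S_w$ has mean at most four times its variance, and $b_w\in\frac14\mathbb Z$. Therefore
$$M\le c(S_w)+4\ell_w\le c(S_0)+2\sum_{u<w}\ell_u+4\ell_w .$$
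The coin is not yet visible at $u=0$, so $\mathbb Ec(S_0)=\frac34\mathbb E|S_0|\le\frac34M+\frac32\mathbb E\ell_0$. It follows that $\mathbb E\sum_{u=0}^w\ell_u\ge M/16=n/64$.

There are at least $T/(10W)-1$ episodes, so the average regret is at least $nT/(640W)-n/64$. Together with the bound $n\sqrt T/320$, this proves the theorem. ∎

## 6 Conclusion

With call-driven finite-memory fatigue, headroom and a forecast of the targets, an efficient aggregator can learn to track nearly as well as the best dynamic schedule. For two-state fatigue, the resulting regret is optimal up to logarithms among polynomial-time algorithms, assuming NP ≠ RP.

Several questions remain. Our dependence on $m$, $\tau$ and $1/\gamma$ is polynomial but large, and we have not tested the algorithm numerically. Fatigue triggered by actual participation would make the states random, and is not covered. Correlated responses and targets much smaller than $n$ are also outside our analysis.

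## Appendix A: Proof of Lemma 2

List each user's distribution explicitly. A *piece* consists of a user, an interval of events, and a probability vector over that user's listed patterns. It is *fractional* if the vector is not a point mass. We start with one piece $[1,T]$ per user and maintain two properties:

- The pieces of each user partition $[T]$.
- At each $t$, the sum of the weighted averages of $z_{t,i}$ over the pieces containing $t$ keeps its initial value.

We run stages with $\rho=2^{\lfloor\log_2n\rfloor},\dots,2,1$. At the start of stage $\rho$, each event lies in at most $24\rho$ fractional pieces. This is clear at the first stage.

**Cutting.** For $t=2,\dots,T$ in order, consider the fractional pieces containing both $t-1$ and $t$. Take the $24$ with the earliest starts, or all of them if there are fewer. Cut each between $t-1$ and $t$, giving both parts the same vector.

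Afterwards every fractional piece has length at most $\rho$. Suppose instead that one starts at $u$ and contains $u+\rho$. At each of $t=u+1,\dots,u+\rho$, we cut $24$ other fractional pieces that start no later than $u$, and hence contain $u$. They belong to distinct users, because a user's current piece starts after $u$ once it has been cut. Thus $u$ lies in at least $24\rho+1$ fractional pieces. This is a contradiction, since cutting does not change that number.

**Reweighting.** Group the fractional pieces according to the interval $((j-1)\rho,j\rho]$ in which they start. A group covers at most $2\rho$ events, so preserving its contribution at every event takes at most $6\rho$ linear equations. Replace the group's vectors by a vertex of the polytope of probability vectors satisfying these equations.

If the group has $P$ pieces, a vertex has at most $P+6\rho$ nonzero coordinates. So at most $6\rho$ of its pieces remain fractional. Each event meets at most two groups, and now lies in at most $12\rho=24(\rho/2)$ fractional pieces. This is the condition for the next stage.

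**Output.** After the last stage, each event lies in at most $12$ fractional pieces. At most $24\log_2(2n)$ cuts have been made between any two consecutive events. In each piece choose a pattern of positive weight. For each user, concatenate these patterns along its pieces and repair the result.

Fix $t$. Suppose a user has no cut within $[t-2\tau,t]$ and its piece at $t$ is not fractional. By Lemma 1, it contributes exactly its weighted average. There are at most $12+48\tau\log_2(2n)$ other users, and each causes an error of at most $2$ per coordinate. The total error is at most $\Delta$.

Each vertex is found by linear programming. After the values of $z$ are scaled to integers, a stage multiplies the common denominator of the weights by at most $T$ subdeterminants of polynomial bit length. The procedure therefore takes polynomial time. ∎

## Appendix B: Proof of Theorem 3

We use the following theorem of Petrank (1994). There are constants $\Gamma\ge2$, an integer, and $\epsilon_0\in(0,1)$ such that the following problem is NP-hard. The input is a three-dimensional matching instance with $3M$ elements, each lying in at most $\Gamma$ triples. The task is to distinguish instances that have $M$ disjoint triples from those in which every family of disjoint triples has size at most $(1-\epsilon_0)M$. We may assume that each element lies in some triple.

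**Construction.** Add $M$ copies of the empty set to the list of triples. This gives $N$ sets, with $2M\le N\le(\Gamma+1)M$. Create a reliable user for each set, and add $N$ noisy users. Put $\delta=1/(2\Gamma)$.

A *pass* consists of $3M$ consecutive pairs of events, one pair for each element. In the pair for element $j$, a reliable user has size $1/2+\delta$ if its set contains $j$, and size $1/2$ otherwise. The first target is $M/2+\delta$. The two targets sum to the total size of the reliable users. The horizon consists of an even number of passes. All targets lie in $[M/2,N]$, so (A1) holds with $\gamma=1/(4\Gamma+4)$.

**Instances with a perfect matching.** Call the matching at the first event of each pair, and all other reliable users at the second. The loss is zero. The noisy users can add any expected load in $[0,N/2]$, so (A2) holds.

**Instances without a large matching.** Fix any schedule and any pass, and let $\Sigma$ be the sum of $\ell_t$ over the pass. Every bias is an integer multiple of $1/(4\Gamma)$, so $|b_t|\le4\Gamma b_t^2$. A call to a tired or noisy user has variance at least $1/16$, and mean at most four times its variance. In particular, a nonzero $\ell_t$ is at least $1/(16\Gamma^2)$.

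Let $S_j$ and $S_j'$ be the sets of rested reliable users called at the two events of pair $j$. They are disjoint. Let $Q_j$ be the set of the other reliable users, and let $\Sigma_j$ be the loss of the pair. Adding the two bias equations gives
$$|Q_j|/2\le\sum_{t\text{ in pair }j}(4v_t+|b_t|)\le4\Gamma\Sigma_j .$$
Since $S_{j+1}$ is disjoint from $S_j'$, we have $S_{j+1}\setminus S_j\subseteq Q_j$.

Suppose $\Sigma_j=0$, and let $\kappa$ be the number of sets in $S_j$ that contain $j$. Then $(|S_j|-M)/2+\delta(\kappa-1)=0$. Since $|\delta(\kappa-1)|<1/2$, this forces $|S_j|=M$ and $\kappa=1$.

We claim that $\Sigma\ge\epsilon_0M/(24\Gamma^2)$. This is immediate if every pair has nonzero loss. Otherwise, let $V$ be the union of the sets $S_j$ from the first zero-loss pair to the end of the pass. Then $|V|\le M+8\Gamma\Sigma$, and the members of $V$ cover at least $3M-16\Gamma^2\Sigma$ elements.

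Scan $V$ in any order, and keep each member that covers three elements not covered by earlier members. The kept triples are disjoint. Every other member adds at most two new elements, so the number kept is at least
$$3M-16\Gamma^2\Sigma-2|V|\ge M-24\Gamma^2\Sigma .$$
This number is at most $(1-\epsilon_0)M$, which proves the claim. A pass has $6M$ events. Thus every schedule has loss at least $\epsilon_1T/2$ on the second half of the horizon, where $\epsilon_1=\epsilon_0/(144\Gamma^2)$.

**Decision procedure.** Set $\epsilon=\epsilon_1/8$ and suppose an algorithm as in the theorem exists. Choose $T$ polynomial in $n$ and large enough that its regret bound is at most $\epsilon_1T/4$. Simulate the algorithm, rejecting if it exceeds its time bound. Compute the sum of $\ell_t$ for its schedule over the second half of the horizon, and accept if this sum is less than $\epsilon_1T/2$.

An instance without a large matching is never accepted. An instance with a perfect matching is accepted with probability at least $1/2$, by Markov's inequality. Hence NP = RP. ∎
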